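# Curvature Need Not Accumulate in the Modular Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A step size can be carried from a small network to a large one if the curvature of the loss stays under control as the network grows. Large et al. bound this curvature in the modular norm by a recursion that adds one term per nonlinearity. We show that the sum can be replaced by a root sum of squares for all nonlinearities between Euclidean spaces with three bounded derivatives, and by a maximum for activations such as softplus. For a well-normed tanh network of width $d$ and depth $L$, the bound drops from order $L\sqrt d$ to order $\sqrt{Ld}$, which is optimal. For softplus, depth drops out altogether. We then dispense with differentiability. If the nonlinearities are merely Lipschitz, the loss lies within $\varepsilon$ of a function whose smoothness constant is given by the original recursion with their curvature set to zero, plus at most $\sigma^2/2\varepsilon$. Here $\sigma$ is the Lipschitz constant of the error measure. The extra term does not depend on the architecture, and its coefficient is optimal.

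## 1 Introduction

Guarantees for gradient descent usually start from a Lipschitz constant for the gradient. To be informative about deep learning, this constant must behave well as the network is made wider and deeper.

Large et al. [1] gave a general way to obtain one. They attach a norm, the *modular norm*, to the weights of any network assembled by composition and concatenation. If each building block has bounded first and second derivatives, they prove that the gradient of the loss is $(\sigma\alpha+\tau)$-Lipschitz in this norm. The numbers $\sigma$ and $\tau$ describe the error measure, and $\alpha$ is computed recursively from the architecture.

The nonlinearities dominate this bound. Their contributions add up along the network, which is why depth independence in [1] calls for residual branches scaled by $1/L$. Each elementwise activation also contributes a factor $\sqrt d$. For ReLU, the theorem does not apply.

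This paper strengthens the theorem in two ways, both of which contain it as a special case. Proposition 3 concerns the loss itself. It replaces the sum over nonlinearities by an $\ell^q$ norm, where $q=2$ is available as soon as third derivatives are bounded. Proposition 4 allows the loss to be changed by a small, uniformly bounded amount. In exchange, it removes the curvature of the nonlinearities from the bound and their differentiability from the hypotheses. Proposition 6 gives matching lower bounds for both.

### 1.1 Related work

**Sharpness.** Xu, Li and Lu [2] study the width dependence of smoothness constants for twice differentiable activations. They obtain order $\sqrt d$ in the RMS–RMS operator norm, and width independence in certain other operator norms. Wong et al. [3] prove depth independence at fixed width for twice differentiable residual branches scaled by $1/L$. Layerwise curvature recursions also appear in robustness certification [4, 5]. We keep the norm of [1] and treat every branch multiplier between $1/L$ and $1$.

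**Dissipation.** Summing local energy inequalities over an interconnected system is a standard method in control [7], and related quadratic constraints are used to bound first derivatives of networks [8]. We apply the method to second derivatives. The link is Glaeser's inequality [6], which bounds the slope of a nonnegative function by a multiple of its square root.

**Smoothing.** Lasry and Lions [9] smooth Lipschitz functions on Hilbert space at a dimension-free cost. The modular norm is a maximum of operator norms, where even simple functions cost a logarithm of the dimension [10]. Jordan et al. [11] smooth ReLU networks neuron by neuron, with constants that depend on network size. Our construction borrows three ideas. Its equations for elementwise activations are those of *dual propagation*, due to Høier, Staudt and Zach [12, 13]. Differentiating a critical value in the strength of the loss comes from equilibrium propagation [14]. The potential for a general Lipschitz map comes from a proof of Kirszbraun's theorem by Azagra, Le Gruyer and Mudarra [15]. What we add is the choice of scales and the resulting bound in the modular norm.

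## 2 Curvature in Deep Compositions

This section explains the main idea in one dimension and previews its consequences. The general statements are in §3.

### 2.1 What does a layer pay for bending?

Let $F$ be the $L$-fold iterate of a scalar function $\psi$ with $|\psi'|\le1$. Write $z_k$ for the input to the $k$th copy and $v_k=\mathrm dz_k/\mathrm dz_1$. The chain rule gives

$$|F''|\le\sum_{k=1}^L|\psi''(z_k)|\,v_k^2 .$$

Bounding each term separately gives order $L$. But a function that bends cannot keep its maximal slope, and the slope lost along the chain telescopes:

$$\sum_{k=1}^L\big(1-\psi'(z_k)^2\big)v_k^2=v_1^2-v_{L+1}^2\le1 .$$

For tanh we have $|\psi''|\le\sqrt{2(1-\psi'^2)}$, so Cauchy–Schwarz gives $|F''|\le\sqrt{2L}$. For softplus we have $|\psi''|\le\frac12(1-\psi'^2)$, so $|F''|\le\frac12$ at every depth.

In higher dimensions a map can bend without shortening any tangent vector, as when a line is rolled into a circle. Such bending can only be detected by a backpropagated vector that is itself shortened. We will therefore track both passes.

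### 2.2 Preview of the results

Our running example is

$$\mathsf M=\mathsf{Linear}\circ\big((1-\eta)\,\mathsf{Identity}+\eta\,\mathsf B\big)^L\circ\mathsf{Linear},\qquad 1/L\le\eta\le1. \tag{2.1}$$

The branch $\mathsf B$ is a chain of linear layers and $n$ elementwise activations of width at most $d$, with $\psi(0)=0$ and Lipschitz constant at most one. At $\eta=1$ we omit the skip connection and obtain a multilayer perceptron. The blocks have equal mass. Features carry the root-mean-square (RMS) norm and matrices the RMS–RMS operator norm. Inputs and matrices lie in their unit balls.

For fixed $n,\sigma,\tau$ and small $\varepsilon$, the gradient Lipschitz constants compare as follows.

| Activation | Recursion of [1] | This paper |
|---|---|---|
| tanh, rescaled GELU | $O(\eta L\sqrt d)$ | $O(\sqrt{\eta Ld})$, attained by tanh |
| shifted softplus, $\log\cosh$ | $O(\eta L\sqrt d)$ | $O(\sqrt d)$ |
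| any, including ReLU | no bound in general | $O(1/\varepsilon)$, for a loss within $\varepsilon$ |

## 3 A Finer Calculus for Sharpness

We first unroll the recursion of [1] into a sum over the leaves of the module tree. We then improve the part of that sum that comes from nonlinearities. All proofs are in Appendix A.

### 3.1 Modules and wires

We recall the framework of [1]. A *module* has a forward function $\mathsf M(w,x)$, a mass, a sensitivity $\mu$ and a norm on its weights. It is *well-normed* if $\nabla_w\mathsf M$ and $\nabla_x\mathsf M$ have operator norms at most $1$ and $\mu$. It is *$(\alpha,\beta,\gamma)$-sharp* if the bilinear maps $\nabla^2_{ww}\mathsf M$, $\nabla^2_{wx}\mathsf M$ and $\nabla^2_{xx}\mathsf M$ have norms at most $\alpha$, $\beta$ and $\gamma$.

Networks are built from *atoms*, which have weights and positive mass, and *bonds*, which have neither. When two modules are combined their masses add. With $p_1,p_2$ denoting their shares of the combined mass, the other rules are:

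| | Composite $\mathsf M_2\circ\mathsf M_1$ | Tuple $(\mathsf M_1,\mathsf M_2)$ |
|---|---|---|
| $\mu$ | $\mu_1\mu_2$ | $\mu_1+\mu_2$ |
| norm | $\max(\mu_2\Vert w_1\Vert/p_1,\ \Vert w_2\Vert/p_2)$ | $\max(\Vert w_1\Vert/p_1,\ \Vert w_2\Vert/p_2)$ |
| $\alpha$ | $p_1^2\alpha_1/\mu_2+p_2^2\alpha_2+2p_1p_2\beta_2/\mu_2+p_1^2\gamma_2/\mu_2^2$ | $p_1^2\alpha_1+p_2^2\alpha_2$ |
| $\beta$ | $p_1\beta_1+\mu_1p_2\beta_2+\mu_1p_1\gamma_2/\mu_2$ | $p_1\beta_1+p_2\beta_2$ |
| $\gamma$ | $\mu_2\gamma_1+\mu_1^2\gamma_2$ | $\gamma_1+\gamma_2$ |

A massless module has share zero and is omitted from the norm. The output norm of a tuple is the sum of the two output norms. We assume that spaces are finite-dimensional, sensitivities are positive and the total mass $m$ is positive. Gradients are measured in dual norms.

It helps to draw the module tree as a circuit. Each leaf is a node with one input wire and one output wire. A composite joins two wires. A tuple adds a $\mathsf{Copy}$ node that duplicates its input and a $\mathsf{Pair}$ node that collects its two outputs. For a leaf $k$, an unprimed symbol refers to its input wire and a primed symbol to its output wire.

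**Definition 1 (Budgets).** Assign numbers to the wires and leaves as follows.

(a) Going backward, set $s=1$ on the output wire and $s_k=\mu_ks_k'$ at each leaf. A $\mathsf{Pair}$ passes $s$ to both inputs, and a $\mathsf{Copy}$ adds the values on its outputs.

(b) For a leaf of mass $m_k$, set $u_k=m_k/(ms_k')$.

(c) Going forward, set $a=0$ on the input wire and $a_k'=u_k+\mu_ka_k$ at each leaf. A $\mathsf{Copy}$ passes $a$ to both outputs, and a $\mathsf{Pair}$ adds the values on its inputs.

Thus a weight change of unit modular norm moves the weights of atom $k$ by at most $u_k$ and the feature on wire $e$ by at most $a_e$. The product $\pi_k:=a_ks_k$ is the share of the output change that may pass through the input of leaf $k$.

**Proposition 1 (The recursion is a sum over leaves).** *The modular norm is $\|w\|_{\mathsf M}=\max_k\|w_k\|/u_k$, with the maximum taken over atoms. The output wire has $a=1$, and the recursion above returns*

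$$\alpha=\sum_k s_k'\big(\alpha_ku_k^2+2\beta_ku_ka_k+\gamma_ka_k^2\big). \tag{3.1}$$

Linear layers are only well-normed on bounded sets, so we keep track of domains. We also single out the bonds that will receive special treatment.

**Definition 2 (Admissible network).** Give each atom a convex set $\Omega_k$ of weights, and each wire a closed convex domain containing zero. Suppose that the data lie in the input domain and that every node maps its domains into its output domains. Designate some bonds as *marked*. The network is *admissible* if:

(a) each unmarked leaf is $C^2$, and is well-normed and $(\alpha_k,\beta_k,\gamma_k)$-sharp on its domain;

(b) each marked bond is a globally $\mu_k$-Lipschitz map between Euclidean spaces.

Write $\Omega=\prod_k\Omega_k$, and write $\alpha_0$ for the value of (3.1) when all marked bonds are assigned sharpness zero.

RMS norms are Euclidean. Taking every domain to be the whole space and marking nothing gives the setting of [1].

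The loss is $\mathcal L(w)=\mathbb E\,\ell(\mathsf M(w,x))$, where we suppress the target. We assume that $\mathcal L$ is finite, and that $\ell$ and its first two derivatives in the output are jointly continuous in output and target. As in [1], we assume $\|\nabla\ell\|\le\sigma$ and $\|\nabla^2\ell\|\le\tau$ on the output domain.

### 3.2 Dissipative bonds

The next definition says that a bond can only bend by shortening the signals that cross it.

**Definition 3 (Dissipative bond).** Let $\phi$ be a $C^2$ marked bond of sensitivity $\mu$. Put $\psi=\phi/\mu$, $J=\nabla\psi(x)$ and

$$D(v)=\|v\|^2-\|Jv\|^2,\qquad D^*(g)=\|g\|^2-\|J^\top g\|^2 .$$

For $1\le q\le\infty$, the bond is *$(q,\chi)$-dissipative* if, for all $x$ and all $v,\tilde v,g$ of norm at most one,

$$\big|\langle g,\nabla^2\psi(x)[v,\tilde v]\rangle\big|\le\chi\left(\frac{D(v)+D(\tilde v)+D^*(g)}3\right)^{1-1/q}. \tag{3.2}$$

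At $q=1$ the last factor is read as one, and (3.2) is ordinary sharpness with $\gamma=\mu\chi$. The case $q=2$ needs only one more derivative.

**Proposition 2 (Smooth bonds are dissipative).** *Let $\psi$ be as in Definition 3.*

*(i) If $\|\nabla^2\psi\|\le\gamma$ and $\nabla^2\psi$ is $\omega$-Lipschitz, the bond is $(2,\,5\sqrt{\gamma^2+\omega})$-dissipative.*

*(ii) If $\psi$ acts elementwise on $\mathbb R^d$ with the RMS norm and $|\psi''|\le c\,(1-\psi'^2)^{1-1/q}$, the bond is $(q,c\sqrt d)$-dissipative.*

*In (ii) one may take $(q,c)=(2,\sqrt{2\omega})$ whenever $|\psi'''|\le\omega$. One may take $(2,\sqrt2)$ for tanh, $(\infty,\frac12)$ for softplus, and $(\infty,1)$ for $\log\cosh$.*

### 3.3 Smoothness of the loss

We can now state the first main result.

**Proposition 3 (Sharpness adds in $\ell^q$).** *Let $\mathsf M$ be admissible, and let each marked bond $k$ be $(q,\chi_k)$-dissipative. Define*

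$$C_q=\Big(\sum_{k\text{ marked}}\pi_k\,(a_k\chi_k)^q\Big)^{1/q},\qquad C_\infty=\max_{k\text{ marked}}a_k\chi_k .$$

*Then $\|\nabla^2_{ww}\mathsf M\|\le\alpha_0+C_q$ on $\Omega$. With $\lambda=\sigma(\alpha_0+C_q)+\tau$, the following hold whenever $w$ and $w+\Delta w$ lie in $\Omega$:*

*(i) the bilinear form $\nabla^2\mathcal L(w)$ has norm at most $\lambda$ in the modular norm;*

*(ii) $\|\nabla\mathcal L(w+\Delta w)-\nabla\mathcal L(w)\|^*_{\mathsf M}\le\lambda\|\Delta w\|_{\mathsf M}$;*

*(iii) $|\mathcal L(w+\Delta w)-\mathcal L(w)-\langle\nabla\mathcal L(w),\Delta w\rangle|\le\frac\lambda2\|\Delta w\|_{\mathsf M}^2$.*

By (3.1), taking $q=1$ and $\chi_k=\gamma_k/\mu_k$ gives exactly $\alpha_0+C_1=\alpha$. This is the smoothness theorem of [1, Proposition 5]. In a chain of unit-sensitivity modules we have $a_k,\pi_k\le1$, so $C_q$ is at most the ordinary $\ell^q$ norm of the $\chi_k$.

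### 3.4 Smoothness without sharp bonds

We will see that the factor $\sqrt d$ cannot be removed from a bound on the loss itself. The second main result shows that it disappears after a small change to the loss, along with every other trace of the curvature of the marked bonds.

**Proposition 4 (Up to a small error, Lipschitz bonds are flat).** *Let $\mathsf M$ be admissible. Suppose that each marked bond either has the whole space as its output domain, or is a gradient field whose entire range lies in its output domain. Then for every $\kappa>\tau$ there is a differentiable $\mathcal L_\kappa:\Omega\to\mathbb R$ such that*

$$|\mathcal L_\kappa-\mathcal L|\le\frac{\sigma^2}{2\kappa},\qquad\|\nabla\mathcal L_\kappa\|^*_{\mathsf M}\le\sigma,$$

*and $\mathcal L_\kappa$ satisfies (ii) and (iii) of Proposition 3 with*

$$\lambda=\sigma\alpha_0+\kappa .$$

*If no bond is marked, then $\mathcal L_\kappa=\mathcal L$.*

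The marked bonds need not be differentiable, and their number and dimensions do not enter. Marking nothing and letting $\kappa\downarrow\tau$ recovers the constant of [1]. The approximation error is paid only once along a training run: for any $w_0,\dots,w_T\in\Omega$ with increments $\Delta w_j=w_{j+1}-w_j$,

$$\mathcal L(w_T)\le\mathcal L(w_0)+\sum_{j<T}\Big(\langle\nabla\mathcal L_\kappa(w_j),\Delta w_j\rangle+\frac\lambda2\|\Delta w_j\|_{\mathsf M}^2\Big)+\frac{\sigma^2}\kappa .$$

### 3.5 Residual networks and lower bounds

For the running example, the constants are explicit.

**Proposition 5 (Every branch multiplier is covered).** *Consider the network (2.1).*

*(i) If the activations are $C^2$ and satisfy the condition of Proposition 2(ii), then*

$$\|\nabla^2_{ww}\mathsf M\|\le2+2c\sqrt d\,(2n\eta L)^{1/q}.$$

*(ii) With no differentiability assumption on the activations, the conclusions of Proposition 4 hold with $\lambda=2\sigma+\kappa$.*

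In particular, softplus networks have depth-independent sharpness even without skip connections. The final proposition shows where the results stop.

**Proposition 6 (The bounds cannot be improved).** *In (i) and (ii), take (2.1) with width $d$, scalar input and output, and $\mathsf B=\psi\circ\mathsf{Linear}$. Give the input layer one third of the total mass.*

*(i) For $\psi=\tanh$ and all $d,L,\eta$, we have $\sup\|\nabla^2_{ww}\mathsf M\|\ge\sqrt{\eta Ld}/30$.*

*(ii) For $\eta=1$ and each $L\ge2$, some smooth $\psi$ with $|\psi'|\le1$ and $|\psi''|\le2$ has $\sup\|\nabla^2_{ww}\mathsf M\|\ge L\sqrt d/36$.*

*(iii) For all $\sigma,\kappa>0$, there is a network as in Proposition 4, with $\alpha_0=\tau=0$, whose loss is at uniform distance at least $\sigma^2/2\kappa$ from every function with $\kappa$-Lipschitz gradient.*

*(iv) Let $d$ be a power of two and $0<\varepsilon\le\frac14$. Any function within $\varepsilon$ of $\max_iw_i$ on $[-1,1]^d$ has gradient Lipschitz constant at least $(\log_2d)/4\varepsilon$ in the $\ell^\infty$ norm.*

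Parts (i) and (ii) also apply to the loss, by taking $\ell(y)=y$. Part (i) shows that the square root is optimal, even for analytic activations. Part (ii) shows that some hypothesis beyond bounded second derivatives is needed to obtain it. Part (iii) matches Proposition 4 exactly.

Part (iv) is a version of the known obstruction [10] that does not assume convexity. Since diagonal matrices carry the $\ell^\infty$ norm, it shows that Proposition 4 does not follow from Lipschitz continuity of the loss alone.

## 4 Discussion: Limitations and Future Work

Both main results come from accounting for the energy of the forward and backward signals across the whole network. Three restrictions remain.

**Bounded weights.** As in [1], the guarantees hold where the modules are well-normed. Sensitivities must be true Lipschitz constants, so ReLU has sensitivity one here. We do not show that an unconstrained optimizer stays in this region.

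**Euclidean features.** Weight norms are arbitrary, but marked bonds must act between Euclidean spaces. Proposition 6(iv) shows that this cannot simply be dropped from Proposition 4. A bond measured by a maximum over tokens, as attention is in [1], must be left unmarked or measured in a Euclidean norm instead.

**An implicit loss.** The function $\mathcal L_\kappa$ is defined through fixed-point equations that couple the two passes. Its stationary points need not be stationary for $\mathcal L$. We have not analyzed the cost of solving these equations or tested them in training.

## Appendix A Proofs

Throughout we use $\sum_ku_ks_k'=\sum_km_k/m=1$. A wire has $a_e=0$ exactly when no atom lies upstream of it. We call such a wire *dead*, since its value does not depend on the weights.

### Proposition 1: The recursion is a sum over leaves

For a submodule $\mathsf N$, let $a,s$ and $a',s'$ be the budgets on its input and output wires, and put $u=m_{\mathsf N}/(ms')$. Induction gives $s=\mu_{\mathsf N}s'$. Hence the children of a composite have $u_1=p_1u/\mu_2$ and $u_2=p_2u$, while those of a tuple have $u_i=p_iu$. A second induction gives $a'=u+\mu_{\mathsf N}a$ and, when $u>0$,

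$$\|w\|_{\mathsf N}/u=\max_{k\in\mathsf N}\|w_k\|/u_k .$$

Set $P_{\mathsf N}=s'(\alpha_{\mathsf N}u^2+2\beta_{\mathsf N}ua+\gamma_{\mathsf N}a^2)$. For a composite, the two children give

$$P_1+P_2=s'\Big[\mu_2\big(\alpha_1u_1^2+2\beta_1u_1a+\gamma_1a^2\big)+\alpha_2u_2^2+2\beta_2u_2(u_1+\mu_1a)+\gamma_2(u_1+\mu_1a)^2\Big].$$

After substituting for $u_1$ and $u_2$, the coefficients of $u^2$, $2ua$ and $a^2$ in the bracket are the entries of the table in §3.1. So $P_1+P_2=P_{\mathsf N}$. The same holds for a tuple, whose children share $a$ and $s'$. At the root, $u=s'=1$ and $a=0$, which gives all three claims. ∎

### Proposition 2: Smooth bonds are dissipative

Glaeser's inequality states that if $f\ge0$ on $\mathbb R$ and $f'$ is $\Lambda$-Lipschitz, then $f'^2\le2\Lambda f$. It follows by minimizing the upper bound $f(z)+f'(z)t+\Lambda t^2/2$ over $t$.

*Part (i).* Put $A=\gamma^2+\omega$. Regard $D$ as the positive semidefinite form $D(v,\tilde v)=\langle v,\tilde v\rangle-\langle Jv,J\tilde v\rangle$, which depends on $x$. Its derivative in direction $h$ is

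$$\partial_hD(v,\tilde v)=-\langle\nabla^2\psi[h,v],J\tilde v\rangle-\langle Jv,\nabla^2\psi[h,\tilde v]\rangle. \tag{A.1}$$

Let $\|h\|\le1$. Along the line $x+th$, the nonnegative function $D(v)$ has a $2A\|v\|^2$-Lipschitz derivative. So

$$|\partial_hD(v,v)|\le2\sqrt A\,\|v\|\sqrt{D(v)} .$$

Apply this to $v_\pm=(v\pm\tilde v)/2$, where $\|v\|,\|\tilde v\|\le1$. We have $\|v_+\|^2+\|v_-\|^2\le1$ and $D(v_+)+D(v_-)=(D(v)+D(\tilde v))/2$. Polarization and Cauchy–Schwarz give

$$|\partial_hD(v,\tilde v)|\le2\sqrt A\,\sqrt{(D(v)+D(\tilde v))/2}. \tag{A.2}$$

Next, (A.1) yields the Christoffel identity

$$2\langle Jh,\nabla^2\psi[v,\tilde v]\rangle=\partial_hD(v,\tilde v)-\partial_vD(\tilde v,h)-\partial_{\tilde v}D(v,h).$$

Three applications of (A.2) and concavity of the square root give

$$|\langle Jh,\nabla^2\psi[v,\tilde v]\rangle|\le3\sqrt A\,\sqrt{(D(v)+D(\tilde v)+D(h))/3}.$$

Now take $h=J^\top g$ and $S=JJ^\top$. Since $0\preceq S\preceq I$,

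$$D(h)=\langle g,(S-S^2)g\rangle\le D^*(g),\qquad\|g-Jh\|^2=\langle g,(I-S)^2g\rangle\le D^*(g).$$

Splitting $g=Jh+(g-Jh)$ proves (3.2) with $q=2$ and $\chi=3\sqrt A+\sqrt3\,\gamma\le5\sqrt A$.

*Part (ii).* Here $D^*=D$, and the left side of (3.2) is $|\frac1d\sum_i\psi''(x_i)g_iv_i\tilde v_i|$. This is symmetric in the three vectors, so we may assume that $g$ has the largest value of $D$. Use $|g_i|\le\sqrt d$ and $|v_i\tilde v_i|\le\nu_i:=(v_i^2+\tilde v_i^2)/2$. Since $\frac1d\sum_i\nu_i\le1$, Hölder's inequality bounds the left side by

$$c\sqrt d\,\Big(\frac1d\sum_i\nu_i\big(1-\psi'(x_i)^2\big)\Big)^{1-1/q}=c\sqrt d\,\Big(\frac{D(v)+D(\tilde v)}2\Big)^{1-1/q}.$$

The mean of the two smaller values of $D$ is at most the mean of all three, which proves the claim.

*The examples.* If $|\psi'''|\le\omega$, Glaeser's inequality for $1\pm\psi'$ gives $\psi''^2\le2\omega(1-|\psi'|)\le2\omega(1-\psi'^2)$. For $T=\tanh z$,

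$$\psi''^2=4T^2(1-T^2)^2\le2T^2(2-T^2)=2(1-\psi'^2).$$

For softplus, $\psi''=\psi'(1-\psi')\le\frac12(1-\psi'^2)$. For $\log\cosh$, $\psi''=1-\psi'^2$. ∎

### Proposition 3: Sharpness adds in $\ell^q$

Fix the weights and the input. Take $\Delta w$ and $\Delta\tilde w$ of modular norm at most one, and an output covector $g$ of norm at most one. Let $v_e$ and $\tilde v_e$ be the resulting derivatives of the feature on wire $e$, and let $g_e$ be the backpropagation of $g$ to that wire. Induction along the circuit gives $\|v_e\|,\|\tilde v_e\|\le a_e$ and $\|g_e\|\le s_e$.

Since $\mathsf{Copy}$ and $\mathsf{Pair}$ are linear, the chain rule gives

$$\langle g,\nabla^2_{ww}\mathsf M[\Delta w,\Delta\tilde w]\rangle=\sum_k\big\langle g_k',\nabla^2\mathsf M_k[(\Delta w_k,v_k),(\Delta\tilde w_k,\tilde v_k)]\big\rangle .$$

By (3.1), the unmarked leaves contribute at most $\alpha_0$. Marked bonds on dead wires contribute nothing, and we ignore them below. By (3.2), each remaining marked bond contributes at most

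$$\mu_ks_k'a_k^2\chi_k\,\delta_k^{1-1/q}=\pi_k\,a_k\chi_k\,\delta_k^{1-1/q},\qquad\delta_k:=\frac{D_k(v_k/a_k)+D_k(\tilde v_k/a_k)+D_k^*(g_k'/s_k')}3 .$$

We claim that $\sum_k\pi_k\delta_k\le1$. Hölder's inequality with weights $\pi_k$ then bounds the marked contribution by $C_q$.

*The forward pass.* Let $E_e=s_e\|v_e\|^2/a_e$, with $E_e=0$ on dead wires. At an unmarked leaf, Cauchy–Schwarz gives

$$E_k'\le s_k'\frac{(u_k+\mu_k\|v_k\|)^2}{u_k+\mu_ka_k}\le u_ks_k'+E_k .$$

At a marked bond, $E_k'=E_k-\pi_kD_k(v_k/a_k)$. A $\mathsf{Copy}$ preserves the total of $E$. A $\mathsf{Pair}$ cannot increase it, because

$$\frac{(\|v_1\|+\|v_2\|)^2}{a_1+a_2}\le\frac{\|v_1\|^2}{a_1}+\frac{\|v_2\|^2}{a_2}.$$

Here $0/0$ is read as zero. Summing over nodes gives $\sum_k\pi_kD_k(v_k/a_k)\le\sum_ku_ks_k'=1$. The same holds for $\tilde v$.

*The backward pass.* Let $B_e=a_e\|g_e\|^2/s_e$, which is at most one on the output wire. At an unmarked leaf, $B_k\le\mu_ka_k\|g_k'\|^2/s_k'\le B_k'$. At a marked bond, $B_k=B_k'-\pi_kD_k^*(g_k'/s_k')$. Moving backward through a $\mathsf{Copy}$ cannot increase the total of $B$, by Cauchy–Schwarz as above. The same is true of a $\mathsf{Pair}$, because the dual norm on its output is the maximum of the two dual norms. Summing gives $\sum_k\pi_kD_k^*(g_k'/s_k')\le1$.

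This proves the claim, and so $\|\nabla^2_{ww}\mathsf M\|\le\alpha_0+C_q$. Finally,

$$\nabla^2\mathcal L[\Delta w,\Delta\tilde w]=\mathbb E\Big[\langle\nabla\ell,\nabla^2_{ww}\mathsf M[\Delta w,\Delta\tilde w]\rangle+\nabla^2\ell[v_{\rm out},\tilde v_{\rm out}]\Big].$$

Since $a_{\rm out}=1$, this gives (i). Integrating along segments in $\Omega$ gives (ii) and (iii). ∎

### Proposition 4: Up to a small error, Lipschitz bonds are flat

We treat one data point and average at the end. Freeze the dead wires at their values, and discard the nodes that produce them. Every remaining wire has $a_e>0$. It will carry a feature $x_e$ in its domain and a covector $g_e$ with $\|g_e\|\le\sigma s_e$.

**Step 1: budgets for the backward signal.** Set $b=\kappa$ on the output wire, and propagate $b$ through $\mathsf{Copy}$ and $\mathsf{Pair}$ in the same way as $s$. At a leaf, set

$$b_k=\mu_kb_k'+\sigma s_k'(\beta_ku_k+\gamma_ka_k),\qquad c_k=b_k'+\sigma s_k'(\alpha_ku_k+\beta_ka_k),$$

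with all three sharpness constants equal to zero at marked bonds. Then

$$u_kc_k+a_kb_k-a_k'b_k'=\sigma s_k'\big(\alpha_ku_k^2+2\beta_ku_ka_k+\gamma_ka_k^2\big).$$

Both $\mathsf{Copy}$ and $\mathsf{Pair}$ preserve the total of $ab$. Summing over nodes therefore gives

$$\sum_ku_kc_k=\kappa+\sigma\alpha_0=\lambda. \tag{A.3}$$

**Step 2: a potential for each marked bond.** Let $\phi:X\to Y$ be a $\mu$-Lipschitz map between Euclidean spaces. We need a function $\Psi:X\times Y\to\mathbb R$ such that

$$\nabla\Psi\text{ is }\mu\text{-Lipschitz},\qquad\Psi(x,0)=0,\qquad\nabla\Psi(x,0)=(0,\phi(x)). \tag{A.4}$$

If $\phi=\nabla\Phi$, take $\Psi(x,p)=\frac12[\Phi(x+p)-\Phi(x-p)]$. Then

$$\nabla\Psi(x,p)=\Big(\frac{\phi(x+p)-\phi(x-p)}2,\ \frac{\phi(x+p)+\phi(x-p)}2\Big),$$

and (A.4) follows from the parallelogram law. These are the two signals used in dual propagation [12].

For other maps we follow [15] and use the Wells–Le Gruyer theorem [16, 17]. It states that prescribed values $f$ and gradients $G$ on a subset of a Hilbert space extend to a function with $\mu$-Lipschitz gradient if and only if, for all $z,z'$ in the subset,

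$$f(z')\le f(z)+\tfrac12\langle G(z)+G(z'),z'-z\rangle+\tfrac\mu4\|z-z'\|^2-\tfrac1{4\mu}\|G(z)-G(z')\|^2 .$$

On $X\times\{0\}$, with $f=0$ and $G=(0,\phi)$, this condition says exactly that $\phi$ is $\mu$-Lipschitz.

**Step 3: an inequality at each node.** Fix a damping factor $\theta\in(0,1]$. Give each node a function $H$ of its weights, the features $x$ on its inputs and the covectors $g$ on its outputs. For a marked bond, set

$$H(x,g)=\frac\theta\rho\,\Psi(x,\rho g),\qquad\rho=\frac{a_k}{b_k'} .$$

For any other node, let $H$ be the pairing of $g$ with the node's forward function. Each node sends $\partial_gH$ forward and $\partial_xH$ backward. An atom also emits $\Gamma_k=\partial_{w_k}H$.

These rules respect the constraints on $x_e$ and $g_e$. For unmarked nodes this follows from admissibility. For marked bonds, (A.4) gives $\|\partial_xH\|\le\mu\|g\|$. When the output domain is restricted, $\partial_gH$ is a convex combination of zero and two values of $\phi$, so it lies in that domain.

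Call the arguments $\xi_i$ of $H$ its *ports*, and write $\zeta_i=\partial H/\partial\xi_i$. Give each port two positive numbers:

$$(r_i,o_i)=\begin{cases}(a_e,b_e)&\text{for the feature on an input wire }e,\\(b_e,a_e)&\text{for the covector on an output wire }e,\\(u_k,c_k)&\text{for the weights of atom }k.\end{cases}$$

Write $\Delta$ for the difference between two allowed configurations. We claim that every node satisfies

$$\sum_i\frac{r_i}{o_i}\|\Delta\zeta_i\|^2\le\sum_i\frac{o_i}{r_i}\|\Delta\xi_i\|^2, \tag{A.5}$$

and that at a marked bond the right side may be multiplied by $\theta^2$.

At a marked bond, (A.4) gives

$$\|\Delta\partial_gH\|^2+\rho^2\|\Delta\partial_xH\|^2\le\theta^2\mu^2\big(\|\Delta x\|^2+\rho^2\|\Delta g\|^2\big).$$

Divide by $\mu\rho$ and use $a'=\mu a$ and $b=\mu b'$ to obtain the claim.

At any other node, $\|\Delta\zeta_i\|\le\sum_jN_{ij}\|\Delta\xi_j\|$ for a symmetric nonnegative matrix $N$ with $Nr=o$. For a leaf with ports ordered $(g,x,w)$, the mean value inequality on its convex domain gives

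$$N=\begin{pmatrix}0&\mu&1\\ \mu&\sigma s'\gamma&\sigma s'\beta\\ 1&\sigma s'\beta&\sigma s'\alpha\end{pmatrix}.$$

Frozen or absent ports have $r_i=0$, and their rows and columns are deleted. For $\mathsf{Copy}$ and $\mathsf{Pair}$, the entries of $N$ are one between an input and an output, and zero otherwise. We now apply Schur's test. Cauchy–Schwarz gives

$$\|\Delta\zeta_i\|^2\le o_i\sum_jN_{ij}\|\Delta\xi_j\|^2/r_j .$$

Multiplying by $r_i/o_i$ and summing over $i$ proves (A.5).

**Step 4: equilibria.** Let $t\in[0,1]$ and write $y=x_{\rm out}$. An *equilibrium* at $(w,t)$ is an allowed configuration in which every signal equals the value sent by the adjacent node, and $g_{\rm out}=t\nabla\ell(y)$.

Equilibria exist. Given all the covectors, compute the features in forward order, and then compute new covectors in backward order. This is a continuous self-map of the product of the balls $\|g_e\|\le\sigma s_e$. Brouwer's theorem provides a fixed point, which is an equilibrium.

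Compare two equilibria with the same $\theta$, and sum (A.5) over the nodes. For each internal wire, the terms $\frac{b_e}{a_e}\|\Delta x_e\|^2$ and $\frac{a_e}{b_e}\|\Delta g_e\|^2$ occur once on each side and cancel. By (A.3) and Proposition 1, what remains implies

$$\sum_k\frac{u_k}{c_k}\|\Delta\Gamma_k\|^2+\kappa\|\Delta y\|^2+(1-\theta^2)R\le\lambda\|\Delta w\|_{\mathsf M}^2+\frac{\|\Delta g_{\rm out}\|^2}\kappa, \tag{A.6}$$

where $R=\sum_{k\text{ marked}}\frac{a_k'}{b_k'}\|\Delta g_k'\|^2$. Since $\|\Delta g_{\rm out}\|\le\tau\|\Delta y\|+\sigma|\Delta t|$, Cauchy–Schwarz also gives

$$\frac{\|\Delta g_{\rm out}\|^2}\kappa\le\tau\|\Delta y\|^2+\frac{\sigma^2|\Delta t|^2}{\kappa-\tau}. \tag{A.7}$$

Because $\kappa>\tau$, both $y$ and $\Gamma=(\Gamma_k)$ are uniquely determined by $(w,t,\theta)$. When $\Delta t=0$, we obtain

$$\|\Delta\Gamma\|^*_{\mathsf M}=\sum_ku_k\|\Delta\Gamma_k\|\le\Big(\sum_ku_kc_k\Big)^{1/2}\Big(\sum_k\frac{u_k}{c_k}\|\Delta\Gamma_k\|^2\Big)^{1/2}\le\lambda\|\Delta w\|_{\mathsf M}. \tag{A.8}$$

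Also $\|\Gamma_k\|\le\sigma s_k'$, so $\|\Gamma\|^*_{\mathsf M}\le\sigma$.

The pair $(y,\Gamma)$ depends continuously on $w$, $t$, $\theta$ and the data point. Indeed, along a convergent sequence of these parameters the covectors are bounded, and hence so are the features. Any limit point is an equilibrium, and uniqueness identifies its $y$ and $\Gamma$.

**Step 5: the field $\Gamma$ is a gradient.** First suppose $\theta<1$. By (A.6) and (A.7), the covectors on the outputs of marked bonds are unique and Lipschitz in $(w,t)$. These are the only covectors that enter the forward rules. A forward induction therefore shows that all features are unique and Lipschitz in $(w,t)$. A backward induction shows the same for all covectors.

The equilibrium equations say that $(x_e,g_e)_e$ is a critical point of the $C^1$ function

$$\mathcal S=t\,\ell(y)+\sum_{\text{nodes}}H-\sum_e\langle g_e,x_e\rangle .$$

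Along any segment in $(w,t)$, the equilibrium value of $\mathcal S$ is thus absolutely continuous, with differential $\ell(y)\,\mathrm dt+\langle\Gamma,\mathrm dw\rangle$. At $t=0$ all covectors vanish, so $\mathcal S=0$. Its value at $t=1$ is therefore

$$V(w):=\int_0^1\ell(y(w,t))\,\mathrm dt,$$

and

$$V(w+\Delta w)-V(w)=\int_0^1\langle\Gamma(w+z\Delta w,1),\Delta w\rangle\,\mathrm dz. \tag{A.9}$$

By continuity and bounded convergence, (A.9) persists at $\theta=1$. From now on take $\theta=1$. Then $\nabla V=\Gamma(\cdot,1)$, and (A.8) gives the two smoothness inequalities.

**Step 6: the error.** At $t=0$, (A.4) shows that the equilibrium is the ordinary forward pass, so $y(w,0)=\mathsf M(w,x)$. Comparing $(w,t)$ with $(w,0)$ in (A.6) gives

$$\kappa\|y(w,t)-y(w,0)\|^2\le t^2\sigma^2/\kappa .$$

Hence

$$|V(w)-\ell(\mathsf M(w,x))|\le\int_0^1\sigma\cdot\frac{t\sigma}\kappa\,\mathrm dt=\frac{\sigma^2}{2\kappa}.$$

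Define $\mathcal L_\kappa=\mathbb EV$. The integrand is continuous in the data, and all the bounds survive averaging. If no bond is marked, the forward rules do not involve the covectors. Then $y$ does not depend on $t$, and $\mathcal L_\kappa=\mathcal L$. ∎

### Proposition 5: Every branch multiplier is covered

The inputs of all linear layers stay in the unit ball. On that domain, $\mathsf{Linear}$ is well-normed with sensitivity one and is $(0,1,0)$-sharp. Mark the activations and give them sensitivity one. The remaining bonds are linear.

Let $p_k=m_k/m$. We have $s=1$ between blocks and $s=\eta$ inside a branch. Between blocks, $a$ is the total mass share of the preceding atoms. Each block has mass share at most $1/L$, so every atom and activation $k$ satisfies

$$a_k\le\sum_{j<k}p_j+\frac1\eta\sum_{\substack{j<k\\ \text{same block}}}p_j\le1+\frac1{\eta L}\le2 .$$

By (3.1),

$$\alpha_0=2\sum_kp_ka_k\le1+\frac1\eta\cdot L\cdot\frac1{L^2}\le2 .$$

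There are $nL$ activations, each with $\pi_k\le2\eta$ and $a_k\chi_k\le2c\sqrt d$. Proposition 3 now gives (i).

For (ii), insert the projection onto the unit ball $K$ before each linear layer, and mark it. This changes neither the loss, nor the modular norm, nor $\alpha_0$. The projection is $1$-Lipschitz, has range $K$, and is the gradient of $\frac12\|x\|^2-\frac12\operatorname{dist}(x,K)^2$. Use $K$ as the domain at the inputs of linear layers and at the network output, and use the whole space elsewhere. Proposition 4 applies. ∎

### Proposition 6: The bounds cannot be improved

For (i) and (ii), take input $1$, first matrix $t\sqrt d\,e_1$ with $|t|\le1$, identity hidden matrices, and last matrix $e_1^\top/\sqrt d$. All have RMS–RMS norm at most one. The output is $F(\sqrt d\,t)/\sqrt d$, where $F$ is the $L$-fold iterate of $f(z)=(1-\eta)z+\eta\psi(z)$. A unit change in $t$ has modular norm $3$, so

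$$\sup\|\nabla^2_{ww}\mathsf M\|\ge\frac{\sqrt d}9\max_{[0,1]}|F''|. \tag{A.10}$$

*Part (i).* For $0<z\le1$ we have $\tanh z\le z-z^3/5$, and so $0<f(z)\le z(1-\eta z^2/5)$. Thus $f(z)^{-2}\ge z^{-2}+2\eta/5$, and iterating gives

$$F(z)^{-2}\ge z^{-2}+2\eta L/5 .$$

At $z=(\eta L)^{-1/2}$ this yields $F(z)\le0.85z$. Since $F(0)=0$ and $F'(0)=1$, Taylor's theorem gives $\max_{[0,1]}|F''|\ge0.3\sqrt{\eta L}$. Now apply (A.10).

*Part (ii).* The function $z/(1+|z|)$ is odd and $1$-Lipschitz, with a $2$-Lipschitz derivative. Its $L$-fold iterate is $z/(1+L|z|)$, whose second difference at $0,1/L,2/L$ is $-1/(3L)$. Let $\psi$ be its convolution with a smooth, even probability density of small support. This preserves oddness and both derivative bounds. For small enough support, the second difference of $F$ has magnitude at least $1/(4L)$. So $\max_{[0,1]}|F''|\ge L/4$, and (A.10) applies.

*Part (iii).* Compose the scalar atom $(w,x)\mapsto x+w$, for $w\in\mathbb R$, with a marked triangle wave $\phi$. Let $\phi$ have slopes $\pm1$, zeros at the multiples of $h=2\sigma/\kappa$, and extreme values $\pm h/2$ in alternation. With input $0$ and $\ell(y)=\sigma y$, we have $\mathcal L=\sigma\phi$ and $\alpha_0=\tau=0$.

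Suppose $G'$ is $\kappa$-Lipschitz and $|G-\mathcal L|\le\varepsilon$. The interval $[0,Nh]$ splits into $N+1$ pieces on which $\phi'$ is constant. Integrating the second term below by parts,

$$\sigma Nh=\int_0^{Nh}\phi'\,(\mathcal L-G)'+\int_0^{Nh}\phi'G'\le2(N+1)\varepsilon+\kappa\int_0^{Nh}|\phi|=2(N+1)\varepsilon+\frac{\kappa Nh^2}4 .$$

Letting $N\to\infty$ gives $\varepsilon\ge\sigma h/2-\kappa h^2/8=\sigma^2/2\kappa$.

*Part (iv).* Let $G$ be such a function, with $\lambda$-Lipschitz gradient, and let $j=\log_2d\ge1$. By averaging over permutations of the coordinates, we may assume that $G$ is symmetric. Start at the origin and take $j$ steps of size $h=4\varepsilon/j$. At each step, raise half of the maximal coordinates by $h$ and lower the other half by $h$. The path stays in the cube.

By symmetry, the gradient of $G$ is orthogonal to each step at its starting point. So $G$ rises by at most $j\lambda h^2/2$ in total, while the maximum rises by $4\varepsilon$. Hence $2\varepsilon\le8\lambda\varepsilon^2/j$, which is the claim. ∎
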